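# Convexity of Kernel-Based Barrier Functions for Monotone Linear Complementarity Problems over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which kernel functions give a barrier function that is convex in the primal-dual iterate for every monotone linear complementarity problem over a symmetric cone (SCLCP). An eligible kernel function has this property exactly when it grows quadratically. The neighborhoods of the $\mu$-centers are then convex and the line search has a unique local minimizer. For every other eligible kernel function, both conclusions fail on some problems. The proof rests on an extremal property of the Nesterov–Todd scaling, which also permits longer steps. Consider the large-update method for a cone of rank $r$, with threshold $r\le\tau=O(r)$ and the prototype self-regular kernel function with parameter $q=\frac12\log r$. Exact line search reduces the factor $\log r$ in the known bound $O(\sqrt r\log r\log\frac r\varepsilon)$ to $(\log r)^{3/4}(\log\log r)^{-1/4}$, and the underlying estimate of the decrease per iteration is sharp up to a constant. If the step size minimizes a second convex barrier function and the starting point is well centered, the bound becomes $O(\sqrt r\log\frac r\varepsilon)$, with the same search direction and neighborhood.

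**Keywords** Linear complementarity problem · Euclidean Jordan algebras and symmetric cones · Interior-point method · Kernel functions · Convexity · Line search

## 1 Introduction

Let $V$ be a Euclidean Jordan algebra (EJA) of rank $r$, with cone of squares $\mathcal K$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Given a linear map $M:V\to V$ and $b\in V$, the *linear complementarity problem over $\mathcal K$* (SCLCP) asks for $(x,s)\in\mathcal K\times\mathcal K$ with

$$s=Mx+b,\qquad \langle x,s\rangle=0. \tag{1}$$

The problem is *monotone* if $\langle u,Mu\rangle\ge0$ for all $u\in V$.

In a kernel-based interior-point method (IPM), a univariate function $\psi$ determines both the search direction and a barrier function $\Psi(v)$, where $v$ is the Nesterov–Todd (NT) scaled iterate. These methods originate with the self-regular functions of Peng, Roos and Terlaky [2] and the eligible kernel functions of Bai, El Ghami and Roos [3]. Vieira [4] extended them to linear optimization over symmetric cones, Lesaja and Roos [1] to monotone SCLCPs, and Lesaja, Wang and Zhu [5] to Cartesian $P_*(\kappa)$ problems.

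The function $\Psi$ is convex in $v$. The algorithm, however, moves along straight lines in $(x,s)$, and $v$ depends nonlinearly on $(x,s)$. It is observed in [1, Sect. 5.2] that the change $f(\alpha)$ of the barrier function after a step of size $\alpha$ need not be convex, and $f$ is therefore replaced by a convex majorant. We ask *for which kernel functions the barrier function itself is convex in $(x,s)$, and how much is lost by passing to the majorant*. Convexity is classical for the logarithmic kernel function, but we know of no earlier study of the general question.

For rank at least two, we show that convexity holds on all monotone problems if and only if

$$\sup_{t>0}\frac{\psi'(t)}t\le\inf_{t>0}\psi''(t). \tag{2}$$

For eligible kernel functions, (2) is equivalent to quadratic growth. It is also equivalent to

$$t\psi''(t)-\psi'(t)>0,\qquad t>1, \tag{3}$$

which appears in [1, 3] as a convenient way to verify one of the eligibility conditions. The first seven of the ten kernel functions listed in [1] satisfy it.

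The same argument leads to better iteration bounds. To our knowledge, the best published bound for large-update methods of this type is $O(\sqrt r\log r\log\frac r\varepsilon)$, against $O(\sqrt r\log\frac r\varepsilon)$ for small-update methods. We take thresholds $r\le\tau=O(r)$ and the prototype self-regular kernel function, and change only the step size. Exact line search already improves the large-update bound. A second step size rule attains the small-update bound from a well-centered start.

Several ideas used below have predecessors. For Hermitian matrices, Theorem 4.1 is the arithmetic-geometric mean inequality of Bhatia and Kittaneh [6]. In that case the convexity in Corollary 4.1 also follows from Uhlmann's theorem on partial fidelities [7], which likewise rests on a variational formula. Our proofs apply in every EJA, including the exceptional one. Bounds of order $\sqrt r\log\frac1\varepsilon$ in wide neighborhoods were obtained with other search directions by Ai and Zhang [8] and Li and Terlaky [9]. Our separate treatment of small and large eigenvalues follows theirs in spirit. Steps proportional to the smallest eigenvalue of $v$ are familiar from potential reduction methods [10].

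The paper is organized as follows. Sections 2 and 3 recall the algebraic tools and the algorithm. Section 4 contains the convexity results. Section 5 analyzes the two step size rules, and Sect. 6 derives the iteration bounds. Section 7 contains concluding remarks.

## 2 Preliminaries

We refer to [11] for the theory of EJAs. We write $e$ for the identity element, $\mathcal K^0$ for the interior of $\mathcal K$, and $P(u)$ for the quadratic representation of $u$. The eigenvalues of $x$ are $\lambda_1(x)\ge\dots\ge\lambda_r(x)=\lambda_{\min}(x)$. For a function $\phi$ on $]0,\infty[$ and $x\in\mathcal K^0$ we put $\operatorname{tr}\phi(x):=\sum_i\phi(\lambda_i(x))$.

**Lemma 2.1** (Chaps. II–IV in [11]) *Let $u\in\mathcal K^0$. Then $P(u)$ is self-adjoint, maps $\mathcal K^0$ onto itself, and has eigenvalues of the form $\lambda_i(u)\lambda_j(u)$. Moreover, $P(u)^\sigma=P(u^\sigma)$ for real $\sigma$, and*

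$$\det(P(u)y)=\det(u)^2\det(y),\qquad (P(u)y)^{-1}=P(u)^{-1}y^{-1},$$

*the latter for invertible $y$.*

**Lemma 2.2** ([12, 13])

(i) *If $y-x\in\mathcal K$, then $\lambda_i(x)\le\lambda_i(y)$ for all $i$.*

(ii) *If $\phi$ is convex on $]0,\infty[$, then $\operatorname{tr}\phi$ is convex on $\mathcal K^0$. The function $-\log\det$ is strictly convex on $\mathcal K^0$.*

For simple algebras, part (i) follows from the min-max theorem in [12]. The general case follows by counting the eigenvalues above a given level in each simple summand.

For $x,s\in\mathcal K^0$ there is a unique $w\in\mathcal K^0$ with $P(w)s=x$, called the *NT scaling point* [4, 14]. We define

$$\nu(x,s):=P(w)^{-1/2}x=P(w)^{1/2}s.$$

**Lemma 2.3** *Let $\nu=\nu(x,s)$. Then $\|\nu\|^2=\langle x,s\rangle$ and $\det(\nu)^2=\det(x)\det(s)$. The eigenvalues of $\nu$ do not change if $(x,s)$ is replaced by $(P(u)x,P(u)^{-1}s)$ with $u\in\mathcal K^0$.*

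*Proof* The first identity follows from the self-adjointness of $P(w)$. By Lemma 2.1,

$$s-t^2x^{-1}=P(w)^{-1/2}\left(\nu-t^2\nu^{-1}\right),\qquad t\in\mathbf R. \tag{4}$$

Hence $\det(x)\det(s-t^2x^{-1})=\prod_i(\lambda_i(\nu)^2-t^2)$. Taking $t=0$ gives the second identity. The left-hand side is invariant under the stated replacement, which gives the last claim. $\square$

## 3 Interior-Point Method for SCLCP

A *kernel function* is a twice continuously differentiable function $\psi$ on $]0,\infty[$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$ that tends to infinity at $0$ and at $\infty$. It is *eligible* [3] if it is three times differentiable and

$$t\psi''(t)+\psi'(t)>0,\qquad t<1, \tag{5a}$$

$$\psi'''(t)<0,\qquad t>0, \tag{5b}$$

$$2\psi''(t)^2-\psi'(t)\psi'''(t)>0,\qquad t<1, \tag{5c}$$

$$\psi''(t)\psi'(\beta t)-\beta\psi'(t)\psi''(\beta t)>0,\qquad t>1,\ \beta>1. \tag{5d}$$

By (5b), the limit $\omega:=\lim_{t\to\infty}\psi''(t)\ge0$ exists. We say that $\psi$ has *quadratic growth* if $\omega>0$. The inverse function of $-\frac12\psi'$ on $]0,1]$ is denoted by $\rho$. Table 1 gives $\omega$ for the functions studied in [1]. Among them, $\psi_7$ is the prototype self-regular kernel function.

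**Table 1** The kernel functions of [1] ($q>1$, $0\le p<1$, $\mathrm e=\exp 1$)

| $i$ | $\psi_i(t)$ | $\omega$ |
|---|---|---|
| 1 | $\frac{t^2-1}2-\log t$ | 1 |
| 2 | $\frac{t^2-1}2+\frac{t^{1-q}-1}{q(q-1)}-\frac{q-1}q(t-1)$ | 1 |
| 3 | $\frac{t^2-1}2+\frac{(\mathrm e-1)^2}{\mathrm e(\mathrm e^t-1)}-\frac{\mathrm e-1}{\mathrm e}$ | 1 |
| 4 | $\frac12(t-\frac1t)^2$ | 1 |
| 5 | $\frac{t^2-1}2+\mathrm e^{1/t-1}-1$ | 1 |
| 6 | $\frac{t^2-1}2-\int_1^t\mathrm e^{1/\xi-1}d\xi$ | 1 |
| 7 | $\frac{t^2-1}2+\frac{t^{1-q}-1}{q-1}$ | 1 |
| 8 | $t-1+\frac{t^{1-q}-1}{q-1}$ | 0 |
| 9 | $\frac{t^{1+p}-1}{1+p}-\log t$ | 0 |
| 10 | $\frac{t^{1+p}-1}{1+p}+\frac{t^{1-q}-1}{q-1}$ | 0 |

Let (1) be monotone, and assume that its strictly feasible set

$$\mathcal F^0:=\{(x,s)\in\mathcal K^0\times\mathcal K^0:s=Mx+b\}$$

is non-empty. For $(x,s)\in\mathcal F^0$ and $\mu>0$ put

$$v:=\frac{\nu(x,s)}{\sqrt\mu},\qquad \Phi_\mu(x,s):=\Psi(v):=\operatorname{tr}\psi(v),\qquad \delta:=\tfrac12\|\nabla\Psi(v)\|.$$

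The gradient $\nabla\Psi(v)$ is obtained by applying $\psi'$ to the eigenvalues of $v$. The set $\{(x,s)\in\mathcal F^0:\Phi_\mu(x,s)\le\tau\}$ is the *$\tau$-neighborhood* of the $\mu$-center.

The scaled search directions are the unique solution of

$$d_s=P(w)^{1/2}MP(w)^{1/2}d_x,\qquad d_x+d_s=-\nabla\Psi(v),$$

and $\Delta x:=\sqrt\mu P(w)^{1/2}d_x$, $\Delta s:=\sqrt\mu P(w)^{-1/2}d_s$. Monotonicity gives $\langle d_x,d_s\rangle\ge0$, so

$$\|d_x-d_s\|\le\|d_x+d_s\|=2\delta. \tag{6}$$

The method of [1] is shown in Fig. 1.

> **Input:** $\tau\ge1$, $\varepsilon>0$, $0<\theta<1$, and $(x^0,s^0)\in\mathcal F^0$, $\mu^0>0$ with $\Psi(v^0)\le\tau$.
>
> Set $(x,s,\mu):=(x^0,s^0,\mu^0)$. While $r\mu\ge\varepsilon$, perform an *outer iteration*:
>
> 1. Set $\mu:=(1-\theta)\mu$.
> 2. While $\Psi(v)>\tau$, perform an *inner iteration*: compute $(\Delta x,\Delta s)$, choose $\alpha>0$, and set $(x,s):=(x,s)+\alpha(\Delta x,\Delta s)$.

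**Fig. 1** The Generic Algorithm

Let $v_+$ be the value of $v$ after a strictly feasible step of size $\alpha$, and put

$$f(\alpha):=\Psi(v_+)-\Psi(v).$$

By Lemma 2.3, $v_+$ has the same eigenvalues as $\nu(v+\alpha d_x,v+\alpha d_s)$. The analysis in [1] uses the majorant $\frac12(\Psi(v+\alpha d_x)+\Psi(v+\alpha d_s))-\Psi(v)$ of $f$. For eligible $\psi$ and $\delta>0$ it gives (Theorem 5.2 in [1])

$$f(\tilde\alpha)\le-\frac{\delta^2}{\psi''(\rho(2\delta))},\qquad \tilde\alpha:=\frac1{\psi''(\rho(2\delta))}. \tag{7}$$

## 4 Convexity of Kernel-Based Barrier Functions

### 4.1 An Extremal Property of the NT Scaling

**Theorem 4.1** *For $x,s\in\mathcal K^0$ one has*

$$\lambda_i(\nu(x,s))\le\lambda_i\left(\frac{x+s}2\right),\qquad i=1,\dots,r.$$

*Proof* Let $0<t<\lambda_i(\nu)$, where $t$ is not an eigenvalue of $\nu=\nu(x,s)$. Then $y:=\nu-t^2\nu^{-1}$ is invertible and has at least $i$ positive eigenvalues. By Lemma 2.1, $P(w^{-\sigma})y$ is invertible for $0\le\sigma\le\frac12$. Its eigenvalues are continuous in $\sigma$, so the number of positive ones is constant. Thus (4) gives $\lambda_i(s-t^2x^{-1})>0$.

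The element

$$(x+s-2te)-(s-t^2x^{-1})=x-2te+t^2x^{-1}$$

has the eigenvalues $(\lambda_j(x)-t)^2/\lambda_j(x)$ and therefore lies in $\mathcal K$. By Lemma 2.2(i), $\lambda_i(x+s)>2t$. Now let $t\uparrow\lambda_i(\nu)$. $\square$

Together with Lemma 2.3, this shows that the NT scaling $u=w^{-1/2}$ minimizes all eigenvalues of $P(u)x+P(u)^{-1}s$ simultaneously.

**Corollary 4.1** *If $\phi$ is convex and non-increasing on $]0,\infty[$, then*

$$\operatorname{tr}\phi(\nu(x,s))=\max_{u\in\mathcal K^0}\operatorname{tr}\phi\left(\frac{P(u)x+P(u)^{-1}s}2\right),$$

*and this function is jointly convex on $\mathcal K^0\times\mathcal K^0$.*

*Proof* The formula follows from the preceding remark, since $\phi$ is non-increasing. For each fixed $u$, the expression on the right is convex in $(x,s)$ by Lemma 2.2(ii). $\square$

### 4.2 A Criterion for Convexity

A kernel function is not monotone, so Corollary 4.1 does not apply to it directly. A quadratic term can, however, be absorbed by the monotonicity of $M$.

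**Lemma 4.1** *Let $\chi(t)=\frac\gamma2t^2+\phi(t)$, where $\gamma\ge0$ and $\phi$ is convex and non-increasing. For every monotone SCLCP and every $\mu>0$, the function $(x,s)\mapsto\operatorname{tr}\chi(v)$ is convex on $\mathcal F^0$.*

*Proof* By Lemma 2.3,

$$\operatorname{tr}\chi(v)=\frac\gamma{2\mu}\langle x,Mx+b\rangle+\operatorname{tr}\phi\left(\frac{\nu(x,s)}{\sqrt\mu}\right).$$

The first term is convex by monotonicity, and the second by Corollary 4.1. $\square$

**Theorem 4.2** *Let $\psi$ be a kernel function and let $\mathcal K$ have rank $r\ge2$. Then $\Phi_\mu$ is convex on $\mathcal F^0$ for every monotone SCLCP over $\mathcal K$ and every $\mu>0$ if and only if (2) holds. The sufficiency also holds for $r=1$.*

*Proof* If (2) holds, apply Lemma 4.1 with $\chi=\psi$ and $\gamma=\inf\psi''$.

For the converse, take a Jordan frame $c_1,\dots,c_r$ and $t_1,t_2>0$. Put

$$y:=t_1c_1+t_2c_2+\sum_{i>2}c_i,\qquad Mx:=\langle c_1,x\rangle c_2-\langle c_2,x\rangle c_1,\qquad b:=y-My.$$

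The map $M$ is skew-symmetric and hence monotone. For small $|\alpha|$, the pair $(y+\alpha(c_1+c_2),\,y+\alpha(c_2-c_1))$ lies in $\mathcal F^0$. The value of $\Phi_1$ there is

$$\psi\Big(\sqrt{t_1^2-\alpha^2}\Big)+\psi(t_2+\alpha).$$

Its second derivative at $\alpha=0$ equals $\psi''(t_2)-\psi'(t_1)/t_1$, and this must be non-negative. $\square$

### 4.3 Eligible Kernel Functions

**Lemma 4.2** *For an eligible kernel function, the conditions (2), (3) and $\omega>0$ are equivalent. If $\omega=0$, there is a $t_0>1$ such that $t\psi''(t)-\psi'(t)$ is positive on $]1,t_0[$ and negative on $]t_0,\infty[$.*

*Proof* Condition (5d) says that $\eta(t):=t\psi''(t)/\psi'(t)$ is strictly decreasing on $]1,\infty[$. It tends to infinity as $t\downarrow1$. Furthermore, $\psi'(t)/t\to\omega$ as $t\to\infty$, and the derivative of $\psi'(t)/t$ has the sign of $\eta(t)-1$.

If $\omega>0$, then $\eta(t)\to1$ as $t\to\infty$. Hence $\eta>1$, which is (3). If (3) holds, then $\psi'(t)/t$ increases on $[1,\infty[$ from $0$ to $\omega=\inf\psi''$. Since it is negative for $t<1$, (2) follows. Finally, (2) gives $\omega\ge\psi'(2)/2>0$.

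If $\omega=0$, then (3) fails, so $\eta$ crosses the level $1$ at a unique point $t_0$. $\square$

**Theorem 4.3** *Let $\psi$ be an eligible kernel function.*

(i) *Let $\omega>0$. For every monotone SCLCP and every $\mu>0$, the function $\Phi_\mu$ is strictly convex on $\mathcal F^0$. All $\tau$-neighborhoods are convex. At every inner iteration, $f$ is strictly convex and has a unique minimizer.*

(ii) *Let $\omega=0$, with $t_0$ as in Lemma 4.2. For $\tau\le\psi(t_0)$, the $\tau$-neighborhoods of every monotone SCLCP are convex. For $\tau>2\psi(t_0)$, every symmetric cone of rank at least two carries a monotone SCLCP with a non-convex $\tau$-neighborhood.*

(iii) *Let $\omega=0$. For every $\tau$ there are a monotone problem over a non-negative orthant and a strictly feasible point with $\Psi(v)>\tau$ at which $f$ has two local minimizers separated by a strict local maximizer.*

*Proof* (i) By (5b) and Lemma 4.2, the function $\phi(t):=\psi(t)-\frac\omega2t^2$ satisfies $\phi''>0$ and $\phi'\le0$, and hence $\phi'<0$. Along a closed segment in $\mathcal F^0$, the eigenvalues of $v$ stay in a compact interval $J\subset\,]0,\infty[$. For small $\sigma>0$, the function $\phi+\sigma\log$ is convex and non-increasing on $J$. Extend it outside $J$ by its tangents. Lemmas 4.1 and 2.3 then show that

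$$\Phi_\mu(x,s)+\frac\sigma2(\log\det x+\log\det s)$$

is convex on the segment. Thus $\Phi_\mu$ is strictly convex.

It remains to show that $f$ attains its minimum. If the search ray reaches the boundary of $\mathcal K\times\mathcal K$, then $\det v_+\to0$ there. Otherwise $\Delta x,\Delta s\in\mathcal K$ are not both zero, and $\|v_+\|\to\infty$ along the ray. In both cases $f\to\infty$, while $f$ takes negative values by (7).

(ii) Put $\gamma:=\psi''(t_0)=\psi'(t_0)/t_0$. Let $\chi=\psi$ on $]0,t_0]$ and $\chi(t)=\psi(t_0)+\frac\gamma2(t^2-t_0^2)$ for $t>t_0$. By (5b), $\chi$ satisfies the hypothesis of Lemma 4.1. For $\tau\le\psi(t_0)$, each of the inequalities $\operatorname{tr}\chi(v)\le\tau$ and $\Psi(v)\le\tau$ forces $\lambda_1(v)\le t_0$. They therefore define the same set, which is convex.

Now take $M=0$, $b=e$ and $\mu=1$. Then $\Phi_1(x,e)=\operatorname{tr}h(x)$ with $h(u):=\psi(\sqrt u)$. We have

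$$h''(t^2)=\frac{t\psi''(t)-\psi'(t)}{4t^3},$$

so $h$ is increasing and strictly concave on $[u_0,\infty[$, where $u_0:=t_0^2$. If $\tau>2\psi(t_0)$, choose $u_1>u_0$ with $h(u_0)+h(u_1)=\tau$. In a fixed Jordan frame, the elements with coefficients $(u_0,u_1,1,\dots,1)$ and $(u_1,u_0,1,\dots,1)$ give two points of the $\tau$-neighborhood. Their midpoint lies outside it.

(iii) Use the same data on an orthant. A coordinate with $v_i=t$ contributes

$$g_t(\alpha):=h\left(t^2-\alpha t\psi'(t)\right)$$

to $\Psi(v_+)$. Choose $\alpha_0>0$ so that, for $t=\frac12$, the argument of $h$ exceeds $u_0$ on $[\alpha_0,2\alpha_0]$. Since $\psi'(t)/t\to0$, the same holds for some large $t=T$.

On this interval both $g_{1/2}$ and $g_T$ have negative second derivatives, and $g_{1/2}'>0>g_T'$. The ratio $-g_T'/g_{1/2}'$ is therefore positive, continuous and strictly increasing. It takes a rational value $k/l$ at some interior point $\alpha_1$.

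Let $v$ have $k$ coordinates equal to $\frac12$ and $l$ coordinates equal to $T$. Multiplying $k$ and $l$ by a common integer ensures $\Psi(v)>\tau$. Then $f'(\alpha_1)=0$ and $f''(\alpha_1)<0$. Since $f'(0)<0$ and $f\to\infty$ at the end of its domain, $f$ has a local minimizer on each side of $\alpha_1$. $\square$

Monotonicity cannot be dropped in part (i). As $\mu\downarrow0$, we have $\mu\Phi_\mu(x,s)\to\frac\omega2\langle x,Mx+b\rangle$ pointwise. If $\omega>0$, $\mathcal F^0\neq\emptyset$ and every $\Phi_\mu$ is convex, this quadratic is convex on an open set, so $M$ is monotone.

## 5 Analysis of the Algorithm

From now on $\psi$ is eligible and has quadratic growth. After rescaling $\psi$ and $\tau$ we may take $\omega=1$. Then $\psi''\ge1$, and together with (2) this gives

$$\psi'(t)\le t,\qquad |t-1|\le|\psi'(t)|,\qquad \tfrac12(t-1)^2\le\psi(t)\le\tfrac12\psi'(t)^2. \tag{8}$$

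We consider large thresholds, and assume that

$$\tau\ge r,\qquad -\psi'(\tfrac12)\le\sqrt{2\tau}. \tag{9}$$

For a fixed kernel function, the second condition follows from the first when $r$ is large. For $\psi_2$ and $\psi_7$ it follows whenever $1<q\le\frac12\log r$, because then $-\psi'(\frac12)\le2^q\le\sqrt r$.

By (8) and (9), every inner iteration satisfies

$$\delta\ge\delta_0:=\sqrt{\tau/2},\qquad \rho(\delta)\le\rho(\delta_0)\le\tfrac12,\qquad \lambda_{\min}(v)\ge\rho(\delta). \tag{10}$$

The last inequality holds because $|\psi'(\lambda_{\min}(v))|\le2\delta$.

### 5.1 Growth During an Outer Iteration

**Lemma 5.1** *If $\chi(t)-\frac12t^2$ is non-increasing and $\Psi(v)\le\tau$, then*

$$\operatorname{tr}\chi\left(\frac v{\sqrt{1-\theta}}\right)\le\operatorname{tr}\chi(v)+\frac{3\theta\tau}{1-\theta}.$$

*Proof* The increase is at most $\theta\|v\|^2/(2(1-\theta))$. By (8) and (9), $\|v\|^2\le(\sqrt r+\sqrt{2\tau})^2\le6\tau$. $\square$

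### 5.2 The Eigenvalues After a Step

We compare $v_+$ with the mean of the two scaled iterates,

$$\bar v:=v+\frac\alpha2(d_x+d_s)=v-\frac\alpha2\nabla\Psi(v).$$

Each eigenvalue $t$ of $v$ gives the eigenvalue $\bar t:=t-\frac\alpha2\psi'(t)$ of $\bar v$.

**Lemma 5.2** *Let $0<\alpha\delta\le\frac12$ at an inner iteration. Then each $\bar t$ lies between $t$ and $1$. Moreover, $\psi''(1)\le2/\alpha$ and $\psi''(\bar t)\le2/\alpha$.*

*Proof* Since $\psi'$ is concave, the slope $\psi'(t)/(t-1)$, read as $\psi''(1)$ at $t=1$, is non-increasing. For $t\ge\rho(\delta)$, (10) shows that it is at most

$$\frac{2\delta}{1-\rho(\delta)}\le4\delta\le\frac2\alpha.$$

This proves the first two claims, and also the third for $t\ge1$. For $t<1$,

$$|\psi'(t)|\ge\psi'(\bar t)-\psi'(t)\ge\psi''(\bar t)(\bar t-t)=\frac\alpha2\psi''(\bar t)|\psi'(t)|. \qquad\square$$

The next lemma replaces the majorant used in [1]. It requires only a bound on a first derivative, and this is what allows longer steps.

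**Lemma 5.3** *Let $0<\zeta\le\frac12$ and $0<\alpha\delta\le\zeta\lambda_{\min}(\bar v)$. Then the step of size $\alpha$ is strictly feasible. Let $\chi$ be convex on $]0,\infty[$, let $B\ge0$, and suppose that $-t\chi'(t)\le B$ for almost all $t\ge\exp(-\zeta^2)\lambda_{\min}(\bar v)$. Then*

$$\operatorname{tr}\chi(v_+)\le\operatorname{tr}\chi(\bar v)+B\zeta^2.$$

*Proof* Put $z:=\frac\alpha2P(\bar v)^{-1/2}(d_x-d_s)$. By (6) and Lemma 2.1, $\|z\|\le\alpha\delta/\lambda_{\min}(\bar v)\le\zeta$. Hence

$$v+\alpha d_x=P(\bar v)^{1/2}(e+z),\qquad v+\alpha d_s=P(\bar v)^{1/2}(e-z)$$

both lie in $\mathcal K^0$. By Theorem 4.1, the numbers $\sigma_i:=\log(\lambda_i(\bar v)/\lambda_i(v_+))$ are non-negative. The determinant identity in Lemma 2.3 gives

$$\sum_i\sigma_i=-\frac12\sum_i\log\left(1-\lambda_i(z)^2\right)\le\|z\|^2\le\zeta^2.$$

In particular, $\lambda_i(v_+)\ge\exp(-\zeta^2)\lambda_{\min}(\bar v)$. Integrating $-\chi'(t)\le B/t$ from $\lambda_i(v_+)$ to $\lambda_i(\bar v)$ yields $\chi(\lambda_i(v_+))-\chi(\lambda_i(\bar v))\le B\sigma_i$. Summing over $i$ completes the proof. $\square$

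### 5.3 Decrease of the Barrier Function Under Exact Line Search

By Theorem 4.3(i), the following rule is a strictly convex problem in one variable.

**Rule E.** Choose the step size that minimizes $f$.

We study it for $\psi_7$ with $q=\frac12\log r$, the choice that gives the best large-update bound in [1]. When $\Psi(v)$ is of order $r$, (7) guarantees a decrease of order $\sqrt r/q$. We show that the true worst-case decrease is of order

$$D:=\sqrt r\,q^{-3/4}(\log q)^{1/4}.$$

**Theorem 5.1** *Let $\psi=\psi_7$ with $q=\frac12\log r$, and fix $C\ge2$. The following statements hold for all sufficiently large $r$.*

(i) *For every monotone SCLCP of rank $r$ and every strictly feasible point with $r<\Psi(v)\le Cr$, one has $\min f\le-D/30$.*

(ii) *There are a monotone problem over $\mathbf R^r_+$ and a strictly feasible point with $r<\Psi(v)\le2r$ at which $\min f\ge-C'D$, where $C'$ is an absolute constant.*

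*Proof* (i) Condition (9) holds with $\tau=r$. Since $8^q=r^{(\log8)/2}$ and $\log8>2$, we have $\psi(\frac18)>Cr$ for large $r$. Thus $\lambda_{\min}(v)\ge\frac18$. Take

$$\zeta:=\frac12\sqrt{\frac{\log q}q},\qquad \alpha:=\frac\zeta{8\delta},\qquad G:=\Psi(v)-\Psi(\bar v).$$

By Lemma 5.2, the number $\ell:=\min\{1,\lambda_{\min}(\bar v)\}$ satisfies $\ell\ge\frac18$ and $q\ell^{-q-1}\le\psi''(\ell)\le2/\alpha$. For $t\ge\exp(-\zeta^2)\ell$ we therefore have

$$-t\psi'(t)\le t^{1-q}\le\exp(q\zeta^2)\,\ell^{-q-1}\le\frac{2q^{-3/4}}\alpha.$$

Lemma 5.3 now gives

$$f(\alpha)\le-G+8\delta q^{-5/4}\sqrt{\log q}. \tag{11}$$

Next we estimate $G$. Suppose that $\psi''\le H$ between an eigenvalue $t$ of $v$ and $1$, and let $0<\alpha'\le\min\{\alpha,2/H\}$. By Lemma 5.2 and Taylor's formula,

$$\psi(t)-\psi(\bar t)\ge\psi(t)-\psi\left(t-\frac{\alpha'}2\psi'(t)\right)\ge\frac{\alpha'}4\psi'(t)^2. \tag{12}$$

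Every eigenvalue satisfies $t\ge\frac18$ and $t^{-q}\le2\delta+1$. For large $r$ we may thus use $H=24q\delta$ and $\alpha'=2/H\le\alpha$ for all of them. This gives

$$G\ge\frac\delta{12q}. \tag{13}$$

Suppose first that the eigenvalues $t\ge1$ contribute at least $r/2$ to $\Psi(v)$. For them, (12) applies with $H=\psi''(1)$ and $\alpha'=\alpha$. By (8), $G\ge\alpha r/4=\zeta r/(32\delta)$. Multiplying by (13) gives

$$G^2\ge\frac{\zeta r}{384q}=\frac{D^2}{768}.$$

Otherwise the eigenvalues $t<1$ contribute at least $r/2$. Since $\psi''\ge q$ on $]0,1]$, they satisfy $\psi'(t)^2\ge2q\psi(t)$. Hence $4\delta^2\ge qr$, and (13) gives $G\ge\frac1{24}\sqrt{r/q}\ge D/24$.

In both cases $G\ge D/28$. By (13), the last term in (11) is at most $96q^{-1/4}\sqrt{\log q}\,G=o(G)$. This proves (i).

(ii) Let $\mu=1$ and $x=s=v\in\mathbf R^r$, where

$$v_1^{-q}=\sqrt r\,(q\log q)^{1/4},\qquad v_2^{-q}=\frac{\sqrt r}q,\qquad v_3=\dots=v_r=2.$$

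For large $r$ we have $v_1,v_2\in[\frac13,\frac12]$, $\psi(v_1)+\psi(v_2)=O(D)$ and $\Psi(v)=(\frac32+o(1))r$. Put $y:=-\nabla\Psi(v)$, so that $\|y\|=(1+o(1))\sqrt r(q\log q)^{1/4}$. With $c_2$ the second unit vector, define

$$d_x:=\frac{y+\|y\|c_2}2,\qquad d_s:=\frac{y-\|y\|c_2}2,\qquad M:=\frac{d_sd_x^T-d_xd_s^T}{\|d_x\|^2},\qquad b:=v-Mv.$$

The matrix $M$ is skew-symmetric. Since $d_x^Td_s=0$, we have $Md_x=d_s$, so $d_x,d_s$ are the search directions. Consequently,

$$v_{+,i}=v_i+\frac\alpha2y_i\quad(i\ne2),\qquad v_{+,2}^2=\left(v_2+\frac\alpha2y_2\right)^2-\frac{\alpha^2}4\|y\|^2.$$

Using $\psi\ge0$, the convexity of $\psi$ and $0<\psi'(2)\le2$, we obtain

$$f(\alpha)\ge\psi(v_{+,2})-\psi(v_1)-\psi(v_2)-2\alpha r. \tag{14}$$

Let $\alpha_1:=4\sqrt{(\log q)/q}\,/\|y\|$. This step is strictly feasible for large $r$, and $\alpha_1r=O(D)$. By (14), $f\ge-O(D)$ on $[0,\alpha_1]$.

Furthermore, $\alpha_1y_2=o(1/q)$. At $\alpha=\alpha_1$ and for large $r$, it follows that

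$$\frac{v_{+,2}^2}{v_2^2}\le1-\frac{4\log q}{q-1},\qquad v_{+,2}^{1-q}\ge q^2v_2^{1-q}\ge\frac{q\sqrt r}3.$$

Thus $\psi(v_{+,2})\ge\sqrt r/4$. Since $D=o(\sqrt r)$, (14) gives $f(\alpha_1)>0=f(0)$. By convexity, $f$ is positive for all feasible $\alpha>\alpha_1$. $\square$

### 5.4 Decrease of a Second Barrier Function

By Theorem 5.1(ii), no step size guarantees a decrease of $\Psi$ of order $\sqrt r$ for this kernel function. Such a decrease can be obtained for another function. We return to a general $\psi$ with $\omega=1$ satisfying (9), and define

$$A:=\delta_0\rho(\delta_0),\qquad \chi(t):=\tfrac12(t-1)^2+A\max\{0,-\log t\},\qquad \Gamma(v):=\operatorname{tr}\chi(v).$$

The function $\chi(t)-\frac12t^2$ is convex and non-increasing. By Lemma 4.1, $\Gamma(v)$ is convex in $(x,s)\in\mathcal F^0$. It attains its minimum along the search ray, by the argument used for Theorem 4.3(i).

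**Rule G.** Choose a step size that minimizes $\Gamma(v_+)$, or take the explicit step size

$$\hat\alpha:=\frac\lambda{32\delta},\qquad \lambda:=\min\{1,\lambda_{\min}(v)\}.$$

The search direction and the test $\Psi(v)>\tau$ remain those of $\psi$. We do not require $\Psi$ to decrease in each inner iteration.

**Theorem 5.2** *Let $\psi$ be eligible with $\omega=1$, and assume (9). Under Rule G, every inner iteration decreases $\Gamma$ by at least $A/342$.*

*Proof* It suffices to consider $\alpha=\hat\alpha$. Summing over the eigenvalues $t$ of $v$, put

$$S:=\sum_t(t-1)\psi'(t),\qquad R:=\sum_{t<1}\frac{|\psi'(t)|}t.$$

By Lemma 5.2, $\bar t$ lies between $t$ and $1$. Hence

$$\tfrac12(t-1)^2-\tfrac12(\bar t-1)^2\ge\tfrac12(t-1)(t-\bar t)=\frac\alpha4(t-1)\psi'(t).$$

For $t<1$ we have $\alpha|\psi'(t)|/(2t)\le1$, so $\log(\bar t/t)\ge\alpha|\psi'(t)|/(4t)$. It follows that

$$\Gamma(v)-\Gamma(\bar v)\ge\frac\alpha4(S+AR). \tag{15}$$

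We now bound $\delta$ in terms of $S$ and $R$. Convexity of $\psi$ gives $S\ge\Psi(v)>r$, and (8) gives $S\ge\|v-e\|^2$. Since $\psi'(t)\le(t-1)+1$,

$$\sum_{t\ge1}\psi'(t)^2\le\left(\|v-e\|+\sqrt r\right)^2\le4S.$$

By (5a), $t|\psi'(t)|$ is decreasing on $]0,1]$. Each eigenvalue $t<1$ therefore satisfies $t|\psi'(t)|\le\lambda|\psi'(\lambda)|\le\lambda^2R$, whence

$$\sum_{t<1}\psi'(t)^2\le\lambda^2R^2.$$

Thus $4\delta^2\le4S+\lambda^2R^2$, so either $\lambda R\ge\delta$ or $S\ge\frac34\delta^2$.

Again by (5a), $\delta\rho(\delta)=\frac12\rho(\delta)|\psi'(\rho(\delta))|$ is increasing in $\delta$. Hence (10) gives $\lambda\delta\ge A$. In both cases we obtain $\lambda(S+AR)\ge\frac34A\delta$, and (15) yields

$$\Gamma(v)-\Gamma(\bar v)\ge\frac{3A}{512}.$$

Finally, $\rho(\delta_0)\le\frac12$ implies $A\ge\frac14|\psi'(\frac12)|\ge\frac18$. Therefore $-t\chi'(t)\le\frac14+A\le3A$ for all $t\ne1$. Since $\lambda_{\min}(\bar v)\ge\lambda$, Lemma 5.3 applies with $\zeta=\frac1{32}$ and $B=3A$. We conclude that

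$$\Gamma(v)-\Gamma(v_+)\ge\frac{3A}{512}-\frac{3A}{1024}\ge\frac A{342}. \qquad\square$$

## 6 Iteration Bounds

### 6.1 Complexity of the Algorithm

Let $\varepsilon\le r\mu^0$ and put $L:=1+\log(r\mu^0/\varepsilon)$. The number of outer iterations is at most $1+(L-1)/\theta$. We denote the total number of inner iterations by $N$.

**Theorem 6.1** *Let $\psi=\psi_7$ with $q=\frac12\log r$, let $\theta$ be fixed, and let $r\le\tau=O(r)$. For monotone SCLCPs, the Generic Algorithm with Rule E satisfies*

$$N=O\left(\sqrt r\,\frac{(\log r)^{3/4}}{(\log\log r)^{1/4}}\,L\right)\qquad\text{as }r\to\infty.$$

*Proof* By Lemma 5.1 with $\chi=\psi$, we have $\Psi(v)=O(r)$ after each update of $\mu$. By Theorem 5.1(i), each subsequent inner iteration decreases $\Psi$ by at least $D/30$. Hence an outer iteration contains $O(r/D)$ inner iterations. $\square$

**Theorem 6.2** *Let $\psi$ be eligible with $\omega=1$, and assume (9). For every monotone SCLCP, the Generic Algorithm with Rule G satisfies*

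$$N\le342\left(\Lambda_0+\frac{3\sqrt{2\tau}}{(1-\theta)\,\rho(\sqrt{\tau/2})}\,L\right),\qquad \Lambda_0:=\sum_i\max\{0,-\log\lambda_i(v^0)\}.$$

*If $\|v^0-e\|\le\frac12$, then $\Lambda_0\le\sqrt r$.*

*Proof* We follow $\Gamma$ through the whole run. It is non-negative, and (8) gives $\Gamma(v^0)\le\tau+A\Lambda_0$. Each update of $\mu$ takes place when $\Psi(v)\le\tau$, so by Lemma 5.1 it increases $\Gamma$ by at most $3\theta\tau/(1-\theta)$. Theorem 5.2 therefore gives

$$\frac{NA}{342}\le A\Lambda_0+\tau+\frac{3\tau(\theta+L-1)}{1-\theta}\le A\Lambda_0+\frac{3\tau L}{1-\theta}.$$

The bound follows from $\tau/A=\sqrt{2\tau}/\rho(\sqrt{\tau/2})$. For the last claim, use $-\log t\le2(1-t)$ on $[\frac12,1]$ and the Cauchy–Schwarz inequality. $\square$

### 6.2 Summary of Results

To apply Theorem 6.2, only a lower bound for $\rho$ is needed. Let $0<t\le1$. For $i=1,3,4,7$ we have $-\psi_i'(t)\ge t^{-k}-1$ with $k=1,2,3,q$, respectively. For $i=3$ this follows from $\sinh(t/2)\le t\sinh(1/2)$. Furthermore,

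$$-\psi_2'(t)\ge\frac{t^{-q}-1}q,\qquad -\psi_i'(t)\ge\exp\left(\frac1t-1\right)-1\quad(i=5,6).$$

In these three cases $1/\rho(\sqrt{\tau/2})$ is at most

$$(1+\sqrt{2\tau})^{1/k},\qquad (1+q\sqrt{2\tau})^{1/q},\qquad 1+\log(1+\sqrt{2\tau}),$$

respectively. This gives Table 2, in which the constants do not depend on $q$.

**Table 2** Large-update bounds. The last column assumes fixed $\theta$, $r\le\tau=O(r)$, $\|v^0-e\|\le\frac12$, $1<q\le\frac12\log r$, and $r$ large enough for (9)

| Kernel function | Default step size [1] | Rule G |
|---|---|---|
| $\psi_1$ | $O(rL)$ | $O(rL)$ |
| $\psi_3$ | $O(r^{3/4}L)$ | $O(r^{3/4}L)$ |
| $\psi_4$ | $O(r^{2/3}L)$ | $O(r^{2/3}L)$ |
| $\psi_5,\psi_6$ | $O(\sqrt r(\log r)^2L)$ | $O(\sqrt r(\log r)L)$ |
| $\psi_2,\psi_7$ | $O(qr^{\frac{q+1}{2q}}L)$ | $O(r^{\frac{q+1}{2q}}L)$ |

**Corollary 6.1** *Let $\psi$ be $\psi_2$ or $\psi_7$ with $q=\frac12\log r>1$. Let $\theta$ be fixed, $r\le\tau=O(r)$ and $\|v^0-e\|\le\frac12$. For every monotone SCLCP, the Generic Algorithm with Rule G stops after $O(\sqrt r\,L)$ inner iterations.*

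For $\psi_7$ and large $r$, a small modification removes the condition $\|v^0-e\|\le\frac12$. As in the proof of Theorem 5.1, $\Psi(v^0)\le\tau$ implies $\lambda_{\min}(v^0)\ge\frac18$. Divide $\mu$ by an additional factor $64$ in the first outer iteration. All eigenvalues of $v$ are then at least $1$ and $\Gamma(v)=O(r)$, so the proof of Theorem 6.2 again gives $N=O(\sqrt r\,L)$.

## 7 Concluding Remarks

Eligible kernel functions fall into two classes. Those of quadratic growth give strictly convex barrier functions on every monotone SCLCP. For them, minimizing the barrier function along a line, or over the span of several directions, is a convex problem. The remaining ones can give non-convex neighborhoods and line searches with several local minima. Condition (3) separates the two classes exactly.

Both the convexity and the improved iteration bounds come from Theorem 4.1. Convexity makes the line searches tractable, while the upper bounds are already achieved by explicit step sizes. Under the assumptions of Corollary 6.1, the factor $\log r$ between the large- and small-update bounds can be removed by changing the step size alone. We have not optimized the constants, and we make no claim about practical performance.

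Some questions remain open. Theorem 5.1(ii) concerns a single iteration, so it does not show that a complete run attains the bound of Theorem 6.1. Our iteration bounds assume $\tau\ge r$, and smaller thresholds would need a different estimate. For kernel functions without quadratic growth, Theorem 4.3(ii) locates the threshold at which the neighborhoods can lose convexity only within a factor of two.
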